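# The Worst-Case Error of Matrix-Lifting Relaxations for the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Wolkowicz bound the symmetric quadratic assignment problem (***QAP***) by semidefinite programs with $O(n^2)$ variables. We determine how far these bounds can fall below the optimal value. The error is measured in units of the range of the objective, and the two data matrices are first reduced to have zero diagonals and zero row sums.

The worst-case error is $\Theta(n)$, as for the projected eigenvalue bound. It drops to $\Theta(n^{3/4})$ if one also solves the relaxation with the two matrices exchanged and keeps the better value. Adding to both relaxations the entrywise cuts suggested by Ding and Wolkowicz lowers it to $n^{5/7+o(1)}$. None of these exponents changes if their majorization cuts are replaced by the exact convex hull of the orthogonal similarity set. In contrast, $O(n^2)$ second-order cone constraints bring a single relaxation to $\Theta(\sqrt n)$.

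**Keywords:** Quadratic assignment problem, semidefinite programming relaxations, matrix lifting, majorization, worst-case analysis.

# 1 Introduction

We study the accuracy of low dimensional bounds for

$$(\boldsymbol{QAP})\qquad v_{\mathbf{QAP}}:=\min_{X\in\Pi}f(X),\qquad f(X):=\operatorname{trace}\,(AXBX^T+CX^T).$$

Here $A,B$ are real symmetric matrices of order $n\ge4$, $C$ is any real matrix of that order, and $\Pi$ is the set of permutation matrices.

Ding and Wolkowicz [6] replace $XBX^T$ and $XB^2X^T$ by matrix variables $Y$ and $Z$. They propose three ways to improve the resulting relaxation. One can add cuts derived from the eigenvalues of $B$, exchange $A$ and $B$ and keep the larger bound, or bound the entries of $Y$ and $Z$. We find what each improvement is worth in the worst case.

Call a bound *one-sided* if it always lifts $B$, and *two-sided* if it is the larger of the bounds for $(A,B,C)$ and $(B,A,C^T)$. Table 1 summarizes the results. The ratio, defined in Section 1.2, is the worst-case error relative to the range of $f$.

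| Bound | Ratio | Upper estimate |
|---|---|---|
| 1. One-sided, with or without entry cuts | $\Theta(n)$ | Theorem 2.2 |
| 2. Two-sided | $\Theta(n^{3/4})$ | Theorem 2.2 |
| 3. Two-sided, with entry cuts | $n^{5/7+o(1)}$ | Theorem 2.3 |
| 4. One-sided, with the new cuts (2.12) | $\Theta(n^{1/2})$ | Theorem 2.4 |

Table 1: Ratios on reduced data. Each row holds for each of $\mathbf{MSDR}_1$, $\mathbf{MSDR}_2$, $\mathbf{MSDR}_3$, and also with the full majorization constraint. The lower estimates are in Theorem 3.1.

## 1.1 Outline

Sections 1.2 and 1.3 define the ratio and the relaxations, and discuss earlier work. Section 2 attaches a vector of *row scales* to each data matrix, relates these vectors to the range of $f$, and proves the upper estimates. Section 3 gives one family of instances that attains all four exponents.

## 1.2 Notation and Preliminaries

We write $\langle M,N\rangle=\operatorname{trace}M^TN$, and $M\circ N$ for the entrywise product. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The vector of ones is $e$, the indicator vector of a set $S$ is $e_S$, and $\delta^p:=e_{\{1,\dots,p\}}$. The doubly stochastic matrices form the set $\mathcal D$.

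We write $x\prec_w y$ if, for every $k$, the sum of the $k$ largest entries of $x$ is at most that of $y$. If the total sums also agree, we write $x\prec y$. The maximal product $\langle x,y\rangle_+$ is the inner product after both vectors are sorted in nonincreasing order. Summation by parts shows that $x\prec_w y$ and $z\ge0$ imply $\langle x,z\rangle_+\le\langle y,z\rangle_+$.

A symmetric matrix $M$ is *reduced* if $\operatorname{diag}M=0$ and $Me=0$. The orthogonal complement of the reduced matrices consists of the matrices $ue^T+eu^T+\operatorname{Diag}v$. Both subspaces are invariant under $M\mapsto XMX^T$ for $X\in\Pi$. The components of $A,B$ in the complement contribute an affine function on $\Pi$, which can be moved into $C$. So every instance is equivalent to one with $A$ and $B$ reduced; such reductions are classical, see e.g. [7]. **From now on $A$ and $B$ are reduced, and all relaxations are applied to the reduced data.**

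**Definition 1.1** *Let $\Delta:=\max_\Pi f-\min_\Pi f$. The* ratio *of a lower bound $\mu$ is the least $R$ such that*

$$v_{\mathbf{QAP}}-\mu\le R\,\Delta$$

*for all reduced $A,B$ of order $n$ and all $C$.*

Errors relative to the range are customary in nonconvex quadratic optimization, e.g. [13]. They are unaffected by scaling $f$ or adding a constant to it.

## 1.3 Known Relaxations and Guarantees for QAP

For reduced data the basic relaxation of [6] reads

$$(\mathbf{MSDR}_1)\qquad\begin{array}{ll}\min&\langle A,Y\rangle+\langle C,X\rangle\\ \text{s.t.}&X\in\mathcal D,\quad Y\text{ reduced},\quad Z=Z^T,\quad Ze=0,\\&\operatorname{diag}Z=X\operatorname{diag}(B^2),\\&\begin{pmatrix}I&X^T&BX^T\\X&I&Y\\XB&Y&Z\end{pmatrix}\succeq0.\end{array}$$

By [6, Theorem 2.1], the convex hull of the orthogonal similarity set of $B$ is described by the condition on eigenvalues

$$\lambda(Y)\prec\lambda(B).\tag{1.1}$$

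The relaxation $\mathbf{MSDR}_2$ adds $n-1$ linear consequences of (1.1).

For $\mathbf{MSDR}_3$, let the columns of $V$ be an orthonormal basis of $e^\perp$. Since $Be=0$, the substitution $X=ee^T/n+V\hat XV^T$, $Y=V\hat YV^T$, $Z=V\hat ZV^T$ identifies $\mathbf{MSDR}_3$ with $\mathbf{MSDR}_1$ plus linear consequences of $\lambda(\hat Y)\prec\lambda(V^TBV)$. This last condition is equivalent to (1.1), because a common zero eigenvalue can be deleted.

We therefore let $\mathbf{MSDR}$ stand for $\mathbf{MSDR}_1$ *with any set of constraints implied by* (1.1), possibly (1.1) itself.

The *entry cuts* of [6, Remark 2.3] are

$$\min_{p\ne q}B_{pq}\le Y_{ij}\le\max_{p\ne q}B_{pq},\qquad \min_{p\ne q}(B^2)_{pq}\le Z_{ij}\le\max_{p\ne q}(B^2)_{pq}\qquad(i\ne j).\tag{1.2}$$

Our results hold whether or not the cuts on $Z$ are included.

It is shown in [6] that $\mathbf{MSDR}_2$ dominates the eigenvalue bound ***EB*** [7] and that $\mathbf{MSDR}_3$ dominates the projected eigenvalue bound ***PB*** [8]. The comparison there with the quadratic programming bound ***QPB*** [1] is numerical. Later relaxations use matrix splitting, with cuts on individual rows [11, 14], or the eigenspaces of $B$ [5]; we do not analyze those. We know of no earlier determination of the worst-case error of the bounds in [6].

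There are guarantees for other methods. For data of arbitrary sign, Barvinok [2] estimates $\max_\Pi|\operatorname{trace}AXBX^T|$ within a factor $\epsilon n$, for any fixed $\epsilon>0$. For maximization with nonnegative data, Nagarajan and Sviridenko [12] obtain the factor $O(\sqrt n\log^2n)$. Makarychev, Manokaran and Sviridenko [10] improve it to $O(\sqrt n)$ with a linear program in $O(n^4)$ variables. Bollobás and Scott [3, 4] bound from below the variation in the overlap of two graphs or weighted hypergraphs.

Lemma 2.2 below uses the disjoint transpositions and second differences of [3, 4], together with the argument behind Littlewood's mixed norm inequality [9]. Lemma 2.3 follows [10, 12] in treating large entries by a matching and small entries by a random permutation.

# 2 Error Estimates for Matrix Lifting

For a given relaxation, let $U$ be the supremum of $|\langle A,Y\rangle|$ over its feasible set. Let $U'$ be the same quantity with $A$ and $B$ exchanged. Every permutation gives a feasible point, and $\mathcal D=\operatorname{conv}\Pi$. So both $v_{\mathbf{QAP}}$ and the value $\mu$ of the relaxation lie within $U$ of $\min_\Pi\langle C,X\rangle$. Hence

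$$v_{\mathbf{QAP}}-\mu\le2U,\tag{2.1}$$

and the two-sided error is at most $2\min(U,U')$.

The semidefinite constraint gives $Y^2\preceq Z$. Thus every feasible point satisfies

$$\operatorname{diag}(Y^2)\prec_w\operatorname{diag}(B^2).\tag{2.2}$$

## 2.1 The Row Scales of a Matrix

Let $M$ be symmetric with zero diagonal. In the next two formulas, terms with $M_{ij}=0$ are omitted. The strictly convex, coercive function $\frac12\|s\|^2-\sum_{i,j}M_{ij}^2\log(s_i+s_j)$ has a unique minimizer over $s\ge0$. Its optimality conditions force $s_i>0$ for every nonzero row $i$, and they reduce to

$$s_i=\sum_j\frac{2M_{ij}^2}{s_i+s_j}.$$

We call this solution $s(M)$ the vector of *row scales*. Equivalently, there is a symmetric $P\ge0$, with the same support as $M$, such that

$$2M_{ij}^2=(s_i+s_j)P_{ij},\qquad Pe=s.\tag{2.3}$$

Uniqueness gives $s(XMX^T)=Xs(M)$ for $X\in\Pi$. If all nonzero rows of $M$ have the same norm, then $s(M)$ is the vector of row norms.

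We also use the following elimination. At step $t=1,\dots,\lfloor n/2\rfloor$, choose a row $i_t$ of largest norm $\alpha_t$ in the current principal submatrix of $M$. Choose a position $j_t\ne i_t$ of an entry of largest modulus in that row, and delete both indices. Put $\alpha_t=0$ for $t>n/2$. The nonincreasing vector $\alpha$ lists the *pivot norms* of $M$.

**Lemma 2.1** *Let $s=s(M)$. Then*

1. $s_i^2\le2(M^2)_{ii}$ *for all $i$;*
2. $\operatorname{diag}(M^2)\prec s\circ s$*, and in particular* $\|s\|=\|M\|$*;*
3. $s\prec_w5\sqrt2\,\alpha$.

**Proof.** Summing (2.3) over $j$ gives $2(M^2)_{ii}=s_i^2+(Ps)_i$. This proves item 1 and $\|s\|=\|M\|$.

Number the indices so that $s$ is nonincreasing. For $|S|=k$, the inequality $s_j\le(s_j-s_k)_++s_k$ yields

$$\sum_{i\in S}(Ps)_i\le\sum_{j\le k}s_j(s_j-s_k)+s_k\sum_{i\in S}s_i\le\sum_{j\le k}s_j^2.$$

This proves item 2.

For any index $i$ and set $T$, (2.3) gives

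$$\Big(\sum_{j\in T}P_{ij}\Big)^2\le s_i\sum_{j\in T}P_{ij}\le2\sum_{j\in T}M_{ij}^2.$$

So at step $t$ every row of the current submatrix of $P$ has sum at most $\sqrt2\alpha_t$. The entries deleted in that step lie in two rows and two columns, and sum to at most $4\sqrt2\alpha_t$. Stopping after $k$ steps, we see that any $k$ rows of $P$ have total sum at most

$$4\sqrt2\sum_{t\le k}\alpha_t+\sqrt2k\alpha_k\le5\sqrt2\sum_{t\le k}\alpha_t.\qquad\blacksquare$$

## 2.2 The Range of the Objective

Let $L(M)$ be the sum of the Euclidean norms of the rows of $M$, and put

$$\Lambda:=\max_{X\in\Pi}L(A\circ XBX^T).$$

This quantity depends only on the moduli of the entries. The next lemma therefore lets us ignore cancellation, including cancellation against the linear term.

**Lemma 2.2** $\Lambda\le100\Delta$.

**Proof.** After renumbering $B$ and the columns of $C$, it suffices to bound $L(A\circ B)$. Let $m=\lfloor n/2\rfloor$. Take two systems of $m$ disjoint ordered pairs of indices, $(i_k,i_k')$ and $(p_k,p_k')$. Put $u_k=e_{i_k}-e_{i_k'}$ and $v_k=e_{p_k}-e_{p_k'}$, and define

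$$M_{kl}=(u_k^TAu_l)(v_k^TBv_l)\quad(k\ne l),\qquad M_{kk}=0.$$

We first show that $L(M)\le4\Delta$. The permutations that send each pair of the first system to the corresponding pair of the second are

$$X(\epsilon)=X_0+\tfrac12\sum_k\epsilon_ku_kv_k^T,\qquad\epsilon\in\{\pm1\}^m,$$

for a fixed matrix $X_0$. The function $f(X(\epsilon))$ is $\frac14\epsilon^TM\epsilon$ plus an affine function of $\epsilon$.

Split $\epsilon=(x,y)$ along a set $S$ and its complement. The alternating sum of the four values at $(\pm x,\pm y)$ is $2x^TM_{S,S^c}y$, and it is at most $2\Delta$. Optimizing over $x$ gives

$$\sum_{k\in S}\Big|\sum_{l\notin S}M_{kl}y_l\Big|\le\Delta.$$

Let $\xi$ be the average of two independent uniform sign vectors. Take $S=\{k:\xi_k=0\}$ and $y=\xi_{S^c}$. The event $k\in S$ has probability $1/2$ and is independent of $(M\xi)_k$. Khintchine's inequality $\mathbb E|\langle z,\epsilon\rangle|\ge\|z\|/\sqrt2$ for uniform signs [15] gives $\mathbb E|(M\xi)_k|\ge\|Me_k\|/2$. Hence $L(M)\le4\Delta$.

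Now choose the two systems independently and uniformly. Call the first member of a pair its *leader*. Number the pairs so that any index that is a leader in both systems has the same pair number in both. Define the $n\times n$ matrix $\tilde M$ by $\tilde M_{i_ki_l}=M_{kl}$ when $i_k,i_l$ are leaders in both systems, and by zero elsewhere. Then $L(\tilde M)\le4\Delta$.

Two distinct indices $i,j$ are both leaders in the first system with probability $m(m-1)/(n(n-1))$. Given this, their partners $i',j'$ form a uniform ordered pair of distinct indices outside $\{i,j\}$. As $A$ is reduced, the conditional mean of $A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'}$ is

$$\Big(1+\frac2{n-2}+\frac2{(n-2)(n-3)}\Big)A_{ij}=\frac{n-1}{n-3}A_{ij}.$$

The same holds independently for $B$. So $\mathbb E\tilde M=\nu^2A\circ B$, where $\nu=m(m-1)/(n(n-3))\ge1/5$. Convexity of $L$ finishes the proof. ■

**Lemma 2.3** *The pivot norms $\alpha$ of $A$ and $\beta$ of $B$ satisfy $\sum_t\alpha_t\beta_t\le19\sqrt n\,\Lambda$.*

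**Proof.** Let $(i_t,j_t)$ and $(p_t,q_t)$ be the indices deleted from $A$ and $B$ at step $t$. Let $a^t,b^t$ be the chosen rows of the current submatrices, extended by zeros, and put $w_t=\|a^t\|_\infty\|b^t\|_\infty$.

A permutation with $i_t\mapsto p_t$ and $j_t\mapsto q_t$ for all $t$ shows that $\sum_tw_t\le\Lambda$. So the steps with $\alpha_t\beta_t\le\sqrt n\,w_t$ contribute at most $\sqrt n\,\Lambda$.

For the remaining steps we use a random permutation $\pi$. Choose a uniformly random subset $H$ of all steps, and set $\pi(i_t)=p_t$ for $t\in H$. Match the $N\ge n/2$ free indices on the two sides uniformly at random.

Fix $t$ with $w_t^2<\alpha_t^2\beta_t^2/n$, and condition on a set $H$ containing $t$. The sum $W=\sum_{j\text{ free}}(a^t_jb^t_{\pi(j)})^2$ has mean

$$z=\frac1N\sum_{j,q\text{ free}}(a^t_jb^t_q)^2\le\frac{2\alpha_t^2\beta_t^2}n.$$

Its second moment is at most $w_t^2z+\frac N{N-1}z^2\le5z\alpha_t^2\beta_t^2/n$. Hölder's inequality, in the form $(\mathbb EW)^3\le(\mathbb E\sqrt W)^2\,\mathbb EW^2$, gives

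$$\mathbb E\sqrt W\ge\frac{z\sqrt n}{\sqrt5\,\alpha_t\beta_t}.$$

Now average over $H$. For $j\ne i_t$ and $q\ne p_t$, the probability that $t\in H$ and that $j,q$ are free is at least $1/8$. Thus $\mathbb E[z\,\mathbf 1_{t\in H}]\ge\alpha_t^2\beta_t^2/(8n)$. So row $i_t$ of the matrix $(A_{ij}B_{\pi(i)\pi(j)})$ has expected norm at least $\alpha_t\beta_t/(8\sqrt{5n})$. The rows $i_t$ are distinct, so these steps contribute at most $18\sqrt n\,\Lambda$. ■

**Theorem 2.1** *For reduced $A,B$ and every $C$,*

$$\langle s(A),s(B)\rangle_+\le10^5\sqrt n\,\Delta.$$

**Proof.** Item 3 of Lemma 2.1, applied to both matrices, bounds the left side by $50\sum_t\alpha_t\beta_t$. Now use Lemmas 2.3 and 2.2. ■

## 2.3 One-Sided and Two-Sided Bounds

**Theorem 2.2** *The one-sided $\mathbf{MSDR}$ bound has ratio $O(n)$. The two-sided bound has ratio $O(n^{3/4})$.*

**Proof.** For $p\le q$ we have $\langle\delta^p,\delta^q\rangle=\sqrt{p/q}\,\|\delta^p\|\|\delta^q\|$. By the triangle inequality, any nonnegative combinations $x,y$ of $\delta^p,\dots,\delta^q$ therefore satisfy

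$$\|x\|\|y\|\le\sqrt{q/p}\,\langle x,y\rangle.\tag{2.4}$$

Let $Y$ be feasible. Let $s,r,\gamma$ be the row scales of $A,B,Y$, each sorted in nonincreasing order. By (2.2), Lemma 2.1 and (2.4),

$$|\langle A,Y\rangle|\le\|A\|\|B\|=\|s\|\|r\|\le\sqrt n\,\langle s,r\rangle.$$

Theorem 2.1 and (2.1) give the first claim.

The second claim needs a refinement of the Cauchy–Schwarz inequality. Suppose that $z\ge0$ and a symmetric $Q\ge0$ satisfy $2Y_{ij}^2\le(z_i+z_j)Q_{ij}$ and $Qe\le z$. Let $\sigma=s(A)$, and take $P$ from (2.3) for $A$. Then

$$2|A_{ij}Y_{ij}|\le\sqrt{(\sigma_i+\sigma_j)P_{ij}(z_i+z_j)Q_{ij}}\le\tfrac12(\sigma_i+\sigma_j)Q_{ij}+\tfrac12(z_i+z_j)P_{ij}.$$

Summing over $i,j$ gives

$$|\langle A,Y\rangle|\le\langle s(A),z\rangle.\tag{2.5}$$

In particular, $z=s(Y)$ gives $|\langle A,Y\rangle|\le\langle s,\gamma\rangle$.

Let $k=\lceil\sqrt n\,\rceil$. Write $s=s'+s''$ with $s'=(s-s_ke)_+$, and split $r$ in the same way. Then $s',r'$ are nonnegative combinations of $\delta^1,\dots,\delta^{k-1}$, and $s'',r''$ of $\delta^k,\dots,\delta^n$. In both ranges the factor in (2.4) is at most $n^{1/4}$.

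Let $r^\circ$ agree with $r$ in the first $k-1$ entries and vanish elsewhere. Lemma 2.1 and (2.2) give $\sum_{i<k}\gamma_i^2\le2\|r^\circ\|^2$ and $\|\gamma\|\le\|r\|$. Hence

$$\begin{aligned}\langle s',\gamma\rangle&\le\sqrt2\,\|s'\|\|r^\circ\|\le\sqrt2\,n^{1/4}\langle s',r\rangle,\\ \langle s'',\gamma\rangle&\le\|s''\|(\|r'\|+\|r''\|)\le\|s''\|\|r'\|+n^{1/4}\langle s'',r\rangle.\end{aligned}$$

Adding these, and then exchanging $A$ and $B$, we obtain

$$U\le\sqrt2\,n^{1/4}\langle s,r\rangle+\|s''\|\|r'\|,\qquad U'\le\sqrt2\,n^{1/4}\langle s,r\rangle+\|s'\|\|r''\|.$$

The two extra terms cannot both be large, since (2.4) bounds their product:

$$(\|s'\|\|r'\|)(\|s''\|\|r''\|)\le\sqrt n\,\langle s',r'\rangle\langle s'',r''\rangle\le\tfrac14\sqrt n\,\langle s,r\rangle^2.$$

So $\min(U,U')\le2n^{1/4}\langle s,r\rangle$, and Theorem 2.1 applies. ■

**Remark 2.1** *One semidefinite program suffices for the ratio $O(n^{3/4})$. Lift $B$ if $\|s''\|\|r'\|\le\|s'\|\|r''\|$, and lift $A$ otherwise.*

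### 2.3.1 The Effect of the Entry Cuts

The entry cuts are sensitive to sparsity, which the row scales do not record. We use a finer decomposition.

**Definition 2.1** *A $(k,d,p)$-piece of a symmetric matrix $M$ is a graph on $\{1,\dots,n\}$ with $k$ distinguished vertices, called* centres, *such that:*

- *each edge is* owned *by one of its endpoints, which is a centre;*
- *each centre owns at least $d$ edges, and all degrees are less than $2d$;*
- *$p\le|M_{ij}|<2p$ on every edge $\{i,j\}$.*

A piece has between $kd$ and $2kd$ edges. Keeping only some centres and the edges they own gives another piece.

Any graph on whose edges $p\le|M_{ij}|<2p$ splits into $O(\log n)$ pieces. To see this, repeatedly delete a vertex of largest degree and let it own its current edges. Then group the deleted vertices by the power of two $d$ for which that degree lies in $[d,2d)$.

**Lemma 2.4** *Suppose one of $A,B$ has a $(k,d,p)$-piece and the other has an $(l,g,q)$-piece, with $k\le l$. For an absolute constant $c>0$, the quotient $\Lambda/(pq)$ is at least each of*

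1. $c\,k\sqrt{dg/n}$;
2. $\min(d,g)$;
3. $c\min(kg,d)$*, provided that $kg\le l$;*
4. $c\min\big(kg,\ dl\sqrt{kgl}/n^2\big)$.

**Proof.**

1. Deleting $2(t-1)\le k/4$ vertices destroys at most $kd/2$ edges of the first piece. Some centre then still owns at least $d/2$ edges. So for $t\le k/8+1$ the $t$-th pivot norm is at least $p\sqrt{d/2}$ in the first matrix, and likewise at least $q\sqrt{g/2}$ in the second. Apply Lemma 2.3.

2. Map a star with $\min(d,g)$ leaves in one piece onto such a star in the other. The row of each leaf contributes at least $pq$ to $L$.

3. If $\min(k,d/g)<8$, use item 2. Otherwise let $j=\lfloor\min(k,d/g)/8\rfloor$. We find in each piece $j$ vertex-disjoint stars with $\lceil g/2\rceil$ leaves each. Such stars have at most $2gj\le d/4$ vertices in all, so in the first piece we can fix $j$ centres and choose the leaves greedily. In the second piece, deleting the vertices of the stars already chosen destroys at most $4g^2j\le lg/2$ edges. So some centre still owns at least $g/2$ edges and supplies the next star. Mapping one family of stars onto the other gives $\Lambda\ge pq\,jg/2$.

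4. If $kg\le l$, this follows from item 3. Let $kg>l$, and choose a uniformly random permutation. Call an edge of the first piece *matched* if its image is an edge of the second. This has probability at least $lg/n^2$. Let $N_j$ count the matched edges at $j$ that are owned by their other endpoint. Given that a particular such edge is matched, the mean of $N_j$ is at most $1+2kg/(n-2)\le5kg/l$. Write $\sqrt{N_j}$ as the sum of $N_j^{-1/2}$ over the edges counted by $N_j$. Jensen's inequality gives
$$\frac\Lambda{pq}\ge\mathbb E\sum_j\sqrt{N_j}\ge kd\cdot\frac{lg}{n^2}\sqrt{\frac l{5kg}}=\frac{dl\sqrt{kgl}}{\sqrt5\,n^2}.\qquad\blacksquare$$

**Theorem 2.3** *With the entry cuts on $Y$, the two-sided $\mathbf{MSDR}$ bound has ratio at most $n^{5/7+o(1)}$.*

**Proof.** Suppose not. By (2.1) and Lemma 2.2, there are $\rho>5/7$ and instances with $n\to\infty$ and $U,U'>n^\rho\Lambda$. Scale $A$ and $B$ so that the largest modulus of an entry in each is 1. Then $1\le\Lambda\le n^2$, and the entry cuts give $|Y_{ij}|\le1$ in both relaxations.

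*Step 1: four pieces.* Take a feasible $Y$ with $|\langle A,Y\rangle|>n^\rho\Lambda$. Positions where $|A_{ij}|$ or $|Y_{ij}|$ is below $n^{-2}$ contribute at most 1. Classify the other positions dyadically by both moduli, and split each class into pieces. This gives $O(\log^3n)$ pieces. One of them is a $(k_1,d_1,p_1)$-piece $A_1$ of $A$ on which $y\le|Y_{ij}|<2y$, where

$$k_1d_1p_1y\ge n^{\rho-o(1)}\Lambda,\qquad y\le1.\tag{2.6}$$

By (2.2), the $k_1$ longest rows of $B$ have total squared norm at least $k_1d_1y^2$. This total is also at least 1, so entries below $n^{-2}$ are negligible in it. The other entries of $B$ split into $O(\log^2n)$ pieces, and an $(l,g,q)$-piece contributes at most $16\min(k_1,l)gq^2$ to the total. Take the piece with the largest contribution and keep $\min(k_1,l)$ of its centres. This is an $(l_1,g_1,q_1)$-piece $B_1$ with

$$l_1\le k_1,\qquad l_1g_1q_1^2\ge n^{-o(1)}k_1d_1y^2.\tag{2.7}$$

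The exchanged relaxation gives, in the same way, an $(l_2,g_2,q_2)$-piece $B_2$ of $B$ and then a $(k_2,d_2,p_2)$-piece $A_2$ of $A$ with $k_2\le l_2$. By symmetry, assume that $k_1\le l_2$.

*Step 2: exponents.* Pass to a subsequence on which the base-$n$ logarithms of $\Lambda$ and of all these parameters converge. Put

$$a_i=\lim\log_n\big(p_i\sqrt{k_id_i}\big),\qquad b_j=\lim\log_n\big(q_j\sqrt{l_jg_j}/\Lambda\big).$$

For the rest of the proof, $k_i,d_i,l_j,g_j\in[0,1]$ denote the limits of the logarithms of these four parameters.

From (2.6), (2.7) and their counterparts, $a_1+b_1\ge\rho$ and $a_2+b_2\ge\rho$. Using $y\le1\le\Lambda/p_2$ in (2.6), and the corresponding estimate in the exchanged relaxation, we also get

$$\begin{aligned}2\rho&\le2(a_1-a_2)+k_1+d_1+k_2+d_2,\\2\rho&\le2(b_2-b_1)+l_1+g_1+l_2+g_2.\end{aligned}\tag{2.8}$$

Item 1 of Lemma 2.4 says that the four slacks

$$\eta_{ij}:=1+|k_i-l_j|-2(a_i+b_j)$$

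are nonnegative. In particular $k_1-l_1\ge2\rho-1>3/7$. If $k_2\le l_1$, then

$$\eta_{12}+\eta_{21}\le2+(l_2-k_2)-(k_1-l_1)-4\rho\le4-6\rho<0.$$

So $k_2>l_1$, and we have

$$\begin{aligned}\eta_{11}&\le1-2\rho+k_1-l_1,\\ \eta_{22}&\le1-2\rho+l_2-k_2,\\ \eta_{21}\le\eta_{12}+\eta_{21}&\le2-4\rho+l_2-k_1+k_2-l_1.\end{aligned}$$

Add the third inequality to the second, to the first, and to both. This gives, respectively,

$$\eta_{21}+k_1\le5-6\rho,\tag{2.9}$$

$$\eta_{21}+2l_1-k_2\le4-6\rho,\tag{2.10}$$

$$\eta_{11}+\eta_{21}+2l_1+2(1-l_2)\le6-8\rho<2/7.\tag{2.11}$$

In particular $l_1<1/7$ and $k_2-l_1>2/7$. Item 2 of Lemma 2.4, applied to $A_i$ and $B_1$, gives $2(a_i+b_1)\le k_i+l_1+|d_i-g_1|$. That is,

$$|d_i-g_1|\ge1-\eta_{i1}-2l_1>5/7\qquad(i=1,2).$$

*Step 3: the case $g_1\ge1/2$.* Here $d_1,d_2<2/7$, so $l_1+d_i<\min(k_i,g_1)$. Item 3 of Lemma 2.4, with $B_1$ as the first piece and $A_i$ as the second, gives

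$$2(a_i+b_1)\le k_i-l_1+g_1-d_i.$$

Hence $d_i\le\eta_{i1}$. Now substitute $2(a_1-a_2)=k_1-k_2-\eta_{11}+\eta_{21}$ in the first line of (2.8). The result is $\rho\le k_1+\eta_{21}$. By (2.9), $\rho\le5-6\rho$, a contradiction.

*Step 4: the case $g_1<1/2$.* Here $g_1+(1-d_2)\le\eta_{21}+2l_1$. Apply item 4 of Lemma 2.4 to $A_2$ and $B_2$. If the second term has the smaller exponent, then (2.11) gives

$$\rho\le a_2+b_2\le\tfrac12+(1-l_2)+\tfrac12(1-d_2)<\tfrac9{14},$$

which is false. So $2(a_2+b_2)\le l_2-k_2+d_2-g_2$, and hence $g_2\le\eta_{22}$.

Now substitute $2(b_2-b_1)=l_1+l_2-2k_2-\eta_{22}+\eta_{21}$ in the second line of (2.8), and use $g_1\le\eta_{21}+2l_1$. The result is $\rho\le1+\eta_{21}+2l_1-k_2$. By (2.10), we again obtain the contradiction $\rho\le5-6\rho$. ■

### 2.3.2 A Strengthened Bound

The constraint on $\operatorname{diag}Z$ averages *squared* row norms. It allows one long row of $B$ to be traded for many shorter rows of $Y$ with a much larger total length. We can prevent this by averaging the row scales themselves. With $r=s(B)$ and a new symmetric variable $Q\ge0$, add

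$$2Y_{ij}^2\le\big((Xr)_i+(Xr)_j\big)Q_{ij}\quad(i\ne j),\qquad Qe\le Xr.\tag{2.12}$$

This takes $O(n^2)$ variables and $O(n^2)$ linear or three-dimensional second-order cone constraints.

**Theorem 2.4** *The cuts* (2.12) *are valid. With them, the one-sided $\mathbf{MSDR}$ bound has ratio $O(\sqrt n)$.*

**Proof.** For $X\in\Pi$ and $Y=XBX^T$, take $Q=XPX^T$, with $P$ from (2.3) for $B$. This proves validity. At any feasible point, (2.5) and $X\in\mathcal D$ give

$$|\langle A,Y\rangle|\le\langle s(A),Xr\rangle\le\langle s(A),r\rangle_+.$$

Apply Theorem 2.1 and (2.1). ■

The same proof works for any $r$ with $s(B)\le r\le2s(B)$, so the row scales need not be computed exactly.

# 3 Worst-Case Instances

## 3.1 A Supply of Feasible Points

**Lemma 3.1** *Let $S,T$ be index sets of the same size $p$, with $2\le p\le n-2$ and $Be_T=0$. Let $Y$ be reduced and vanish outside $S\times S$. Suppose that the rows of $Y$ indexed by $S$ have equal norms, and that*

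$$\|Y\|^2\le\sum_{j\in T}(B^2)_{jj}.$$

*Put $X=e_Se_T^T/p+e_{S^c}e_{T^c}^T/(n-p)$. Then $(X,Y,Z)$ is feasible for $\mathbf{MSDR}_1$ for some $Z$.*

**Proof.** We have $X\in\mathcal D$ and $XB=0$. Also $N:=I-XX^T=N_1+N_2$, where $N_1,N_2$ are the orthogonal projections onto the vectors of sum zero supported on $S$ and on $S^c$. Thus $NY=Y$.

The vector $X\operatorname{diag}(B^2)-\operatorname{diag}(Y^2)$ is nonnegative, and it is constant on $S$ and on $S^c$. So it equals $\operatorname{diag}(\zeta_1N_1+\zeta_2N_2)$ for some $\zeta_1,\zeta_2\ge0$. Put $Z=Y^2+\zeta_1N_1+\zeta_2N_2$. The linear constraints hold, and the Schur complement of the leading block in the semidefinite constraint is

$$\begin{pmatrix}N&Y\\Y&Z\end{pmatrix}=\begin{pmatrix}N\\Y\end{pmatrix}\begin{pmatrix}N\\Y\end{pmatrix}^T+\begin{pmatrix}0&0\\0&Z-Y^2\end{pmatrix}\succeq0.\qquad\blacksquare$$

## 3.2 The Instances

The constraints on row norms, eigenvalues and entries can be met by three *different* parts of $B$. We choose the parts so that each overlaps little with every permutation of $A$.

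For a matrix $G$, put $\Phi(G)=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$. Its nonzero eigenvalues are the nonzero singular values of $G$ and their negatives. For even $m$, let $w_m\in\{\pm1\}^m$ have sum zero.

Let $d\le k$ and $q\ge4$ be powers of two with $3kq+8k+8\le n$. Let $H$ be a Hadamard matrix of order $k$. Let $K$ be a $d\times d$ sign matrix with $\|K\|_2\le\kappa\sqrt d$, where $\kappa\ge1$; for $d=1$ take $K=(1)$ and $\kappa=1$. For $t,y\ge0$, define

$$\begin{aligned}A&=\Phi(I_{k/d}\otimes K\otimes w_4w_4^T)\oplus0,\qquad F=\Phi(H\otimes w_qw_q^T),\\ B&=F\oplus t\,\Phi(w_4w_{kq}^T)\oplus y\,\Phi(w_4w_4^T)\oplus0,\qquad C=0.\end{aligned}\tag{3.1}$$

The zero blocks bring the orders to $n$. Both $A$ and $B$ are reduced. The matrix $A$ has $8k$ nonzero rows, each with $4d$ entries $\pm1$. The matrix $F$ has $2kq$ rows, each with $kq$ entries $\pm1$, and its $k$ positive eigenvalues all equal $q\sqrt k$. Set

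$$\theta=\frac{q\sqrt k}{4\kappa\sqrt d},\qquad\theta'=\frac{4\sqrt d}{\kappa q\sqrt k},\qquad\omega=\frac{8qk^{3/2}\sqrt d}\kappa.$$

**Proposition 3.1** *Consider $\mathbf{MSDR}_1$ with the full constraint* (1.1) *on the instance* (3.1).

1. *The relaxation that lifts $A$ has value at most $-\omega$, even with the entry cuts.*
2. *If $t=\sqrt{kq}$, the relaxation that lifts $B$ has value at most $-\omega$. If also $y=\theta$, this remains true with the entry cuts.*

**Proof.** All spectra below are symmetric about zero. So (1.1) reduces to weak majorization of the positive eigenvalues.

Every nonzero row of $A$ or $B$ has both a copy and a negated copy among the other rows. Hence the largest diagonal entry of the square of the lifted matrix also occurs off the diagonal, with both signs. The diagonal entries of $Z$ are at most this number, and $Z\succeq0$. So the cuts on $Z$ hold automatically.

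1. Take $Y=-\theta'(F\oplus0)$. Let $S$ index the rows of $F$, and let $T$ be a set of $2kq$ indices containing the nonzero rows of $A$. Then $Ae_T=0$ and
$$\|Y\|^2=32kd/\kappa^2\le\|A\|^2.$$
So Lemma 3.1 applies with $A$ as the lifted matrix. The singular values of $K$ have mean at least $\|K\|^2/(d\|K\|_2)\ge\sqrt d/\kappa$. Hence the $k$ largest eigenvalues of $A$ have mean at least $4\sqrt d/\kappa$, which is the common value of the $k$ positive eigenvalues of $Y$. This gives $\lambda(Y)\prec\lambda(A)$. The cuts on $Y$ hold because $\theta'\le1$. The objective value is $-\theta'\|F\|^2=-\omega$.

2. Take $Y=-\theta A$, and let $S$ index the nonzero rows of $A$. Let $T$ consist of the four long rows of the second block of $B$ and $8k-4$ zero rows. Then $Be_T=0$ and
$$\|Y\|^2=2k^2q^2/\kappa^2\le4t^2kq=\sum_{j\in T}(B^2)_{jj}.$$
So Lemma 3.1 applies. The matrix $Y$ has at most $k$ positive eigenvalues, each at most $4\theta\kappa\sqrt d=q\sqrt k$. Thus the block $F$ ensures (1.1). When $y=\theta$, the third block of $B$ ensures the cuts on $Y$. The objective value is $-\theta\|A\|^2=-\omega$. ■

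**Theorem 3.1** *For every choice of $\mathbf{MSDR}$, the four ratios in Table 1 are, respectively,*

$$\Omega(n),\qquad\Omega(n^{3/4}),\qquad\Omega\big(n^{5/7}/\sqrt{\log n}\big),\qquad\Omega(n^{1/2}).$$

*These estimates hold already for $C=0$.*

**Proof.** The nonzero entries of the second block of $B$ lie in four rows and four columns. The third block has at most 32 nonzero entries. So on $\Pi$,

$$|f|\le\Gamma:=\Gamma_F+32dt+32y,\qquad\Gamma_F:=\max_{X\in\Pi}|\langle A,X(F\oplus0)X^T\rangle|\le32kd.$$

A bound with value at most $-\omega$ therefore has ratio at least $(\omega-\Gamma)/(2\Gamma)$.

Use the parameters of Table 2. In each row, take the free parameter to be the largest power of two allowed by $3kq+8k+8\le n$. Then $kq=\Theta(n)$.

| Row | $d$ | $k$ | $q$ | $t$ | $y$ | $\omega$ | Bound on $\Gamma$ |
|---|---|---|---|---|---|---|---|
| 1 | $1$ | $1$ | $q$ | $0$ | $0$ | $8q$ | $32$ |
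| 2 | $1$ | $k$ | $k$ | $k$ | $0$ | $8k^{5/2}$ | $64k$ |
| 3 | $d$ | $d^4$ | $d^3$ | $d^{7/2}$ | $d^{9/2}/(4\kappa)$ | $8d^{19/2}/\kappa$ | $O(d^{9/2}\sqrt{\log n})$ |
| 4 | $1$ | $k$ | $4$ | $0$ | $0$ | $32k^{3/2}$ | $32k$ |

Table 2: Parameters of the instances (3.1)

Row 1 follows from item 1 of Proposition 3.1, after exchanging the names of $A$ and $B$. Row 2 follows from items 1 and 2.

Row 4 also uses item 1 with the names exchanged, and we must check (2.12). The nonzero rows of $A$ and of $Y=-(F\oplus0)/\sqrt k$ all have norm 2. Hence $s(Y)=2e_S=Xs(A)$, and (2.3) for $Y$ supplies $Q$.

For row 3 it remains to choose $K$ with $\kappa=O(1)$ and $\Gamma_F=O(d^{9/2}\sqrt{\log n})$. Take independent uniform signs. For a suitable absolute constant $\kappa$, we have $\|K\|_2\le\kappa\sqrt d$ with probability at least $1/2$ [16, Theorem 4.4.5].

Up to renumbering, the nonzero part of $A$ is a direct sum of $k/d$ copies of $\Phi(K\otimes w_4w_4^T)$. Fix one of the at most $n^{8d}$ placements of the $8d$ indices of one copy. Its inner product with $F\oplus0$ has the form $\sum_{a,b}c_{ab}K_{ab}$, with fixed $|c_{ab}|\le32$. By Hoeffding's inequality, its modulus exceeds $\tau$ with probability at most $2\exp(-\tau^2/(2048d^2))$.

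Take $\tau=160d\sqrt{d\ln n}$. The union over all placements then has probability at most $2n^{-4d}<1/2$. So some $K$ satisfies the norm bound and has

$$\Gamma_F\le(k/d)\tau=160d^{9/2}\sqrt{\ln n}.$$

Both items of Proposition 3.1 apply with the entry cuts. The ratio is $\Omega(d^5/\sqrt{\log n})$, and $n=\Theta(d^7)$. ■

**Remark 3.1** *The bounds **EB**, **PB** and **QPB** also have ratio $\Theta(n)$. On reduced data each is at least $\min_\Pi\langle C,X\rangle-\|A\|\|B\|$, so the first part of the proof of Theorem 2.2 applies. Row 1 gives the lower estimate for **EB** and **PB**, by the dominance results of [6]. For reduced data with $C=0$, **QPB** equals **PB**, because its nonnegative quadratic term vanishes at $X=ee^T/n$.*

**Remark 3.2** *One could couple the two relaxations in a single program, with variables $(X,Y,Z)$ and $(X^T,Y',Z')$ and the valid equation $\langle A,Y\rangle=\langle B,Y'\rangle$. This does not improve rows 2 and 3. For each of the two points in Proposition 3.1, Lemma 3.1 also applies to the other relaxation, with $S,T$ exchanged and the zero matrix in place of $Y$. The average of the two resulting pairs satisfies the coupling equation and has value $-\omega/2$.*

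# 4 Conclusion

On reduced symmetric data, the three improvements of matrix lifting proposed in [6] have different worst-case effects. Eigenvalue majorization leaves the exponent unchanged, even when it is imposed exactly. Exchanging the matrices lowers the exponent from $1$ to $3/4$, and the entry cuts then lower it to $5/7$. Cuts on the row scales reach $1/2$ with one relaxation and $O(n^2)$ variables.

These statements are asymptotic, and we have not tried to make the constants small. We have not tested the cuts (2.12) or the rule of Remark 2.1 in branch and bound.
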